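\documentclass[11pt,a4paper]{article}
\usepackage[margin=85pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sidewise plus exact control at an interior point:\\ a 2-$d$ counterexample under geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether boundary controls can make a wave start from rest, follow a prescribed profile at an interior point for all times, and return to rest. For a string this is possible with controls at both ends, and Zuazua observed that it fails with a control at one end.

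For membranes, even the whole boundary may not suffice. We construct a smooth planar domain with smooth time-independent coefficients that satisfies the geometric control condition, and a point at which a generic smooth compactly supported profile cannot be produced in this way, however long the control time and however rough the control. The dual observability inequality loses infinitely many derivatives: one point source confines a high-frequency wave although every ray escapes.

Such an example needs a special medium. In any dimension $d\ge2$, under the geometric control condition, all smooth compactly supported profiles can be produced at any finite set of interior points, provided that some function is strictly convex along the rays or that the wave speed is real analytic on $\R^d$.
\end{abstract}

\section{Introduction and problem formulation}

The control of waves is largely governed by geometric optics. By the theorems of Rauch and Taylor \cite{RT} and of Bardos, Lebeau and Rauch \cite{BLR}, a wave in a smooth medium can be driven to any final state if every ray reaches the control region. This is the Geometric Control Condition (GCC).

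Sidewise control has another goal: the target is the time history of the wave at a given place. The problem arose for gas networks \cite{GHS} and was developed for 1-$d$ hyperbolic systems in \cite{Li}. Sara\c{c} and Zuazua \cite{SZ} treated strings with $BV$ coefficients by duality, and Dehman and Zuazua \cite{DZ} studied boundary profiles in several dimensions.

In \cite[Sections 4 and 7]{Z}, Zuazua asked for both goals at once. The same control has to produce the final state and the profile
\[
y(x_0,t)=p(t),\qquad 0\le t\le T .
\]
For an interior point $x_0$ of a string $(0,L)$ controlled at $x=0$ he found an obstruction, which can be described as follows. Take an eigenfunction of the piece $(x_0,L)$ that vanishes at $x_0$, with frequency $\lambda$, and extend it by zero. This gives a standing wave that is driven by a point source at $x_0$ and is invisible at $x=0$. Hence, if the string starts and ends at rest, then $\widehat p(\lambda)=0$. With controls at both ends the obstruction disappears, since one can solve the equation sidewise from $x_0$ with Cauchy data $(p,0)$; compare \cite[Propositions 7.1 and 7.2]{Z}. Extending such results to several dimensions is among the problems proposed in \cite[Section 8]{Z}.

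One could expect the obstruction to be purely one-dimensional. A point does not disconnect a membrane, so unique continuation excludes an invisible standing wave. Moreover, a point source has a single amplitude with which to act on a whole circle of directions. We prove that this expectation is correct for large classes of media (Theorem \ref{positive} and Corollary \ref{classes}). Our main result, Theorem \ref{main}, is that it is false under the GCC alone, even when the control acts on the whole boundary.

The mechanism is the following. A wave that converges to $x_0$ with angular amplitude $F(\theta)$ leaves with amplitude $F(\theta+\pi)$, up to a constant phase. A point source subtracts a constant from the outgoing amplitude. So if
\begin{equation}\label{mirror}
F(\theta)+F(\theta+\pi)=1,
\end{equation}
the source sends the wave back to where it came from. It acts as a mirror for this wave, while the rays go straight through $x_0$. We build a medium that returns the profile $F$ to $x_0$ and yet lets every ray out. We then adjust the coefficients so that the cancellation holds to all orders in the frequency.

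Several ingredients have antecedents. Absorbing a converging wave by a source at its focus is the acoustic sink of de Rosny and Fink \cite{RF}. Self-focal points and their return maps are familiar in spectral geometry \cite{SV,SoZ}. The quadratic effect in Lemma \ref{large} is a 2-$d$ version of the appearance of Sobolev norms of a potential in the expansion of its transmission coefficient \cite{ZF}. Among recent results, Ammari and Sini \cite{AS} stably recover point sources of finite duration in homogeneous space from the final state, and Liao, L\"u and Zhang \cite{LLZ} show that ordinary observability can fail under the GCC for time-dependent potentials. In our example the coefficients do not depend on time and ordinary controllability holds. We know of no earlier example of this kind.

Section 2 states the results and Section 3 reduces the counterexample to the existence of quasimodes. These are built in Sections 4 to 6. Section 7 proves the positive results.

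\section{The sidewise plus exact control problem at interior points}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain with boundary $\Gamma$, and consider
\begin{equation}\label{wave}
\left\{~
\begin{aligned}
&Py:=\rho(x)y_{tt}-\dv(a(x)\nabla y)=0 &&\text{in }\Omega\times\R,\\
&\partial y/\partial\nu=u &&\text{on }\Gamma\times\R .
\end{aligned}
\right.
\end{equation}
We always assume that
\begin{equation}\label{coef}
\rho,a\in C^\infty(\R^d)\text{ are bounded above and below by positive constants.}
\end{equation}
The \emph{rays} are the unit speed geodesics of the metric $(\rho/a)\,dx^2$. We use the GCC in the form
\begin{equation}\label{gcc}
\text{there is $T_0$ such that no ray segment of length $T_0$ is contained in $\Ob$.}
\end{equation}

Since the control acts on all of $\Gamma$, it is enough to produce $y$ and to read off $u$. We allow any distribution solution in $\Omega\times\R$, and any control time. The wave front set of a solution lies in the characteristic set, so its traces $y(x,\cdot)$, $x\in\Omega$, are well defined. If $y$ vanishes for large $|t|$, then $\widehat y(x,\lambda)=\int e^{-i\lambda t}y(x,t)\,dt$ solves an elliptic equation and is smooth in $x$.

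\begin{definition}
Let $x_1,\dots,x_N\in\Omega$ be distinct. A profile $p\in C_c^\infty(\R)^N$ is \emph{attainable} at these points if there is $y\in\mathcal D'(\Omega\times\R)$ such that $Py=0$, $y=0$ for large $|t|$, and
\begin{equation}\label{track}
y(x_j,t)=p_j(t),\qquad t\in\R,\quad 1\le j\le N .
\end{equation}
\end{definition}

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-M})$ for every $M$.

\begin{theorem}\label{main}
There exist a bounded smooth domain $\Omega\subset\R^2$, coefficients satisfying \eqref{coef} and \eqref{gcc}, a point $x_0\in\Omega$, frequencies $\lambda_n=n+\frac34+O(1/n)$ and positive numbers $\varepsilon_n=O(n^{-\infty})$ such that every profile attainable at $x_0$ satisfies
\begin{equation}\label{constraint}
\widehat p(\lambda_n)=O(\varepsilon_n).
\end{equation}
For every compact interval $I$ of positive length, the attainable profiles form a meagre subset of the Fr\'echet space of smooth functions supported in $I$.
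\end{theorem}

\begin{remark}
Two points help to interpret this statement.
\begin{itemize}
\item Each goal can be reached separately. The GCC gives exact controllability. Also, every $p\in C_c^\infty(\R)$ can be tracked at $x_0$ starting from rest, if no return to rest is required (Remark \ref{alone}).
\item As in \cite[(7.1)]{Z}, the profile is prescribed during the whole process. If it were left free on a long final interval, the two goals could be achieved one after the other.
\end{itemize}
\end{remark}

Call \emph{chord} a maximal ray segment $\gamma:[t_-,t_+]\to\Ob$.

\begin{theorem}\label{positive}
Let $d\ge2$ and assume \eqref{coef} and \eqref{gcc}. Suppose that the points $x_1,\dots,x_N$ can be numbered so that, for each $j$, some chord $\gamma_j$ satisfies
\begin{equation}\label{sep}
\gamma_j(0)=x_j,\qquad \gamma_j(t)\notin\{x_1,\dots,x_j\}\quad\text{for }t\ne0 .
\end{equation}
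Then there is $\tau>0$ such that every $p\in C_c^\infty(\R)^N$ is attained by a solution $y\in C^\infty(\Ob\times\R)$ that vanishes when $\operatorname{dist}(t,\operatorname{supp}p)>\tau$.
\end{theorem}

\begin{cor}\label{classes}
Let $d\ge2$ and assume \eqref{coef} and \eqref{gcc}. The conclusion of Theorem \ref{positive} holds for every finite subset of $\Omega$ in each of the following cases:
\begin{itemize}
\item[(i)] some $h\in C^\infty(\Ob)$ is strictly convex along every chord, as happens for constant coefficients;
\item[(ii)] $\rho/a$ is real analytic on $\R^d$.
\end{itemize}
\end{cor}

Thus, in any example as in Theorem \ref{main}, every chord through $x_0$ has to pass through $x_0$ at least twice.

\section{The dual observability problem}

The adjoint system has a point source and arbitrary data at $t=T$:
\begin{equation}\label{adj}
P\psi=s(t)\,\delta_{x_0}\ \text{ in }\Omega\times(0,T),\qquad \partial\psi/\partial\nu=0\ \text{ on }\Gamma\times(0,T).
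\end{equation}
The following quasimodes replace the invisible standing waves of the string.

\begin{prop}\label{quasi}
There exist a bounded smooth domain $\Omega\subset\R^2$, coefficients satisfying \eqref{coef} and \eqref{gcc}, a point $x_0\in\Omega$, real numbers $\lambda_n=n+\frac34+O(1/n)$, and real functions $\Psi_n\in L^2(\Omega)$ supported in a fixed compact subset of $\Omega$, such that
\begin{equation}\label{qm}
\dv(a\nabla\Psi_n)+\lambda_n^2\rho\,\Psi_n=\delta_{x_0}+R_n,\qquad \|R_n\|_{C^M}=O(n^{-\infty})\ \text{ for all }M .
\end{equation}
\end{prop}

\begin{cor}\label{noobs}
In this medium, for any $T>0$, $M\ge0$ and non-empty open interval $I\subset(0,T)$, there is no constant $C$ such that
\[
\|s\|_{H^{-M}(I)}\le C\,\|\psi\|_{H^M(\Gamma\times(0,T))}
\]
for all solutions of \eqref{adj} with $s\in C^\infty([0,T])$.
\end{cor}

\begin{proof}
Let $\Theta$ be smooth, with $\Theta=0$ for $t\le-1$ and $\Theta=1$ for $t\ge0$. Let $v_n$ solve the homogeneous Neumann problem for $Pv_n=\Theta(t)\cos(\lambda_nt)R_n$, with $v_n=0$ for $t\le-1$. All derivatives of $v_n$ are $O(n^{-\infty})$ on $\Ob\times[0,T]$. The function $\psi=-\cos(\lambda_nt)\Psi_n-v_n$ solves \eqref{adj} with $s=\cos(\lambda_nt)$ and equals $-v_n$ near $\Gamma$. But $\|s\|_{H^{-M}(I)}\ge cn^{-M}$.
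\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, given Proposition \ref{quasi}]
By a diagonal argument there are positive $\varepsilon_n=O(n^{-\infty})$ such that $n^M\|R_n\|_{C^M}=O(\varepsilon_n)$ for every $M$. Let $y$ attain $p$. Testing \eqref{qm} against $\widehat y(\cdot,\lambda_n)$, which solves the homogeneous equation, gives
\[
\widehat p(\lambda_n)=-\int_\Omega\widehat y(x,\lambda_n)R_n(x)\,dx .
\]
On compact sets $y$ has finite order, so the right side is $O(n^M\|R_n\|_{C^M})$ for some $M$. This proves \eqref{constraint}.

If \eqref{constraint} held on a non-meagre set of profiles supported in $I$, the Banach--Steinhaus theorem would give $C$ and $M$ with $|\widehat p(\lambda_n)|\le C\varepsilon_n\|p\|_{C^M}$ for all $n$ and all $p$ supported in $I$. This fails for $p=\chi(t)\cos(\lambda_nt)$ when $\int\chi\ne0$ and $n$ is large.
\end{proof}

\section{A medium that returns the wave and releases the rays}

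Let $\T=\R/2\pi\mathbb Z$. A ray that leaves $x_0$ in a direction $\theta\in\operatorname{supp}F$ will come back from the direction $\varphi(\theta)$, and so continue in the direction $\varphi(\theta)+\pi$. We first choose $F$ and $\varphi$.

\begin{lemma}\label{profile}
There is $F\in C^\infty(\T)$, $F\ge0$, satisfying \eqref{mirror}, whose support $J$ consists of six disjoint closed arcs, grouped in three pairs of neighbouring arcs. There is a smooth involution $\varphi$ of a neighbourhood of $J$, with $\varphi'<0$, that exchanges the two arcs of each pair and satisfies
\begin{equation}\label{flux}
F=(F\circ\varphi)\,|\varphi'|^{1/2}.
\end{equation}
The map $\Phi=\varphi+\pi$ has no infinite forward orbit in $J$.
\end{lemma}

\begin{proof}
Let $\alpha=1/100$. Let $\eta$ be smooth, even, of integral one, positive on $(-\alpha,\alpha)$ and zero elsewhere. For an interval $I$ longer than $2\alpha$,
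\[
\int(\mathbf 1_I*\eta)^2=|I|-c_0,\qquad c_0=\iint|s-s'|\,\eta(s)\eta(s')\,ds\,ds'<2\alpha .
\]
Cut $[0,\pi]$ into consecutive intervals $I_1,\dots,I_5$ with
\[
|I_1|=1,\qquad |I_3|=\tfrac7{10}-c_0,\qquad |I_5|=\tfrac1{10},\qquad |I_2|=|I_4| .
\]
Put $\chi_i=\mathbf 1_{I_i}*\eta$ for $1\le i\le 5$, and
\[
\chi_0(\theta)=\tfrac12\,\chi_5\big(\pi-\tfrac1{20}-\tfrac14(\theta-\tfrac12)\big).
\]
The support of $\chi_0$ is $[0.26,0.74]$, where $\chi_1=1$. Regarding these functions as functions on $\T$, set
\[
F(\theta)=(\chi_1-\chi_0+\chi_3+\chi_5)(\theta)+(\chi_0+\chi_2+\chi_4)(\theta-\pi).
\]
Since $\chi_1+\dots+\chi_5=\mathbf 1_{[0,\pi]}*\eta$, \eqref{mirror} holds. Let $J_i=\operatorname{supp}\chi_i$ for odd $i$ and $J_i=\pi+\operatorname{supp}\chi_i$ for even $i$. These arcs are disjoint, $F$ is positive in their interiors, and their cyclic order is $J_1,J_3,J_5,J_0,J_2,J_4$.

We pair $J_1$ with $J_3$, $J_5$ with $J_0$, and $J_2$ with $J_4$. Paired arcs have the same mass for $F^2d\theta$. Indeed, $\int\chi_2^2=\int\chi_4^2$, $\int\chi_0^2=\int\chi_5^2$, and
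\[
\int(\chi_1-\chi_0)^2=(1-c_0)-\tfrac4{10}+(\tfrac1{10}-c_0)=\int\chi_3^2 .
\]
Let $\varphi$ be the decreasing map between paired arcs that preserves $F^2d\theta$. It is smooth in the interior of $J$. It is affine near the endpoints, with slope $-1$, $-4$ or $-1/4$, so we can extend it affinely. This gives \eqref{flux}.

For $1\le i\le5$ let $Z_i^-$ and $Z_i^+$ be the closed subarcs of length $2\alpha$ at the left and right ends of $J_i$. Rotation by $\pi$ exchanges $Z_i^+$ with $Z_{i+1}^-$, where $Z_6^-=Z_1^-$. It also exchanges $J_0$ with $J_0-\pi\subset J_1$, and it sends all other points of $J$ outside $J$. The map $\varphi$ exchanges $Z_1^\pm$ with $Z_3^\mp$, and $Z_2^\pm$ with $Z_4^\mp$. It sends $J_0-\pi$ into $J_3\setminus(Z_3^-\cup Z_3^+)$. Hence $\Phi$ acts as follows:
\begin{gather*}
Z_1^-\to Z_4^-\to Z_3^-\to Z_2^-\to J_5,\qquad Z_4^+\to Z_1^+\to Z_2^+\to Z_3^+\to J_5,\\
J_5\to J_0-\pi\to\T\setminus J,\qquad J_0\to Z_1^-\cup Z_4^+\cup(\T\setminus J).
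\end{gather*}
Every point of $\Phi(J)\cap J$ lies in one of the arcs listed, and the diagram has no cycle.
\end{proof}

We now build a surface $\Sigma$. Start with a disc $\mathbb D=\{r<3\}$, with centre $x_0$, polar coordinates $(r,\theta)$ and metric $dr^2+G_0(r)^2d\theta^2$. Here $G_0$ is smooth and positive for $r>0$, and
\[
G_0(r)=r\ \text{ for }r\le\tfrac12,\qquad G_0(r)=1\ \text{ for }r\ge1 .
\]
Choose disjoint open arcs $J_i'\supset J_i$ that are exchanged by $\varphi$. For $i=1,5,2$ attach a ribbon $(0,2\pi)\times J_i'$ with coordinates $(r,\theta)$. A point with $r<3$ is identified with the point of $\mathbb D$ having the same coordinates. A point with $r>2\pi-3$ is identified with the point of $\mathbb D$ having coordinates
\[
(r',\theta')=(2\pi-r,\varphi(\theta)).
\]
On the ribbon take a metric $dr^2+G(r,\theta)^2d\theta^2$, with $G$ smooth and positive, equal to $G_0(r)$ for $r\le3$ and to $G_0(2\pi-r)|\varphi'(\theta)|$ for $r\ge2\pi-3$.

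This defines a smooth metric $g$ on an open surface $\Sigma$. The ribbons are untwisted, because $\varphi'<0$, and they join neighbouring arcs. So $\Sigma$ is diffeomorphic to a disc with three holes. The meridians $\theta=\mathrm{const}$ are geodesic loops at $x_0$. Let $K$ be the compact set formed by $x_0$ and the three sets $(0,2\pi)\times J_i$, $i=1,5,2$.

\begin{prop}\label{escape}
There are $T_0$ and a smooth connected open set $\Omega$, with $K\subset\Omega\Subset\Sigma$, such that $\Ob$ contains no geodesic segment of length $T_0$.
\end{prop}

\begin{proof}
Otherwise there are segments of length $n$ within distance $1/n$ of $K$, for all $n$. By compactness, $K$ then contains a geodesic $\gamma$ defined on all of $\R$.

If $\gamma$ meets $x_0$, or is tangent to a meridian at some time, then it is a succession of meridians. Its successive directions at $x_0$ form an infinite orbit of $\Phi$ in $J$, which Lemma \ref{profile} excludes.

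In the remaining case $\gamma$ stays in one component $(0,2\pi)\times J_i$ of $K\setminus\{x_0\}$, and $\dot\theta$ never vanishes. Then $\theta(t)$ is monotone and has a limit $\theta_\infty$ as $t\to+\infty$. A subsequence of the geodesics $\gamma(\cdot+n)$ converges to a complete geodesic contained in the loop $\theta=\theta_\infty$. This is the first case again.
\end{proof}

\section{Cancellation to all orders}

Conditions \eqref{mirror} and \eqref{flux} only deal with the leading term of geometric optics. To cancel the other terms we add a real potential $V\in C^\infty(\mathbb D)$ supported in the flat cylinder $1\le r\le2$. It will be absorbed into $\rho$ and $a$ in Section 6.

\subsection{Formal solutions}

A \emph{series} is a formal sum $f(z)=\sum_{j\ge0}z^{-j}f_j$ with real smooth coefficients. Later $z=ik$, where $k$ is the frequency. In $\mathbb D\setminus\{x_0\}$, the equation $(\Delta_g-V-z^2)(G_0^{-1/2}e^{zr}A)=0$ for a series $A$ reads
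\begin{equation}\label{transport}
\partial_rA_0=0,\qquad 2\partial_rA_{j+1}=-\partial_r^2A_j-H(r)A_j+VA_j,
\end{equation}
where $H(r)=G_0^{-2}\partial_\theta^2-G_0^{-1/2}(G_0^{1/2})''$. A solution is determined by its value on one circle $r=\mathrm{const}$.

For $V=0$, let $E(z,r)=\sum z^{-j}E_j(r)$ be the operator-valued solution given for $r\le\frac12$ by
\begin{equation}\label{hankel}
E_j(r)=\frac1{j!\,(2r)^j}\prod_{l=1}^j\Big(\partial_\theta^2+(l-\tfrac12)^2\Big).
\end{equation}
On each Fourier mode this is the usual expansion of the Hankel function. Every solution with $V=0$ has the form $Ef$ for a unique series $f$ on $\T$. We have $E_0=I$, and each $E_j(r)$ is a polynomial in $\partial_\theta^2$ of degree at most $j$. For $r\ge1$, $H=\partial_\theta^2$, and so $E_j$ is also a polynomial in $r$:
\begin{equation}\label{Ej}
E_j(r)=\frac{r^j}{j!}\big(-\tfrac12\partial_\theta^2\big)^j+\text{lower powers of }r .
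\end{equation}

Given $V$ and $f$, let $A$ solve \eqref{transport} with $A=Ef$ for $r\ge2$. Define $S_Vf$ by $A=E\,S_Vf$ for $r\le1$. The coefficients of $S_V$ are differential operators in $\theta$ that depend continuously on $V\in C^\infty$. If $V'$ is supported in a layer closer to $x_0$ than the support of $V$, then $S_{V+V'}=S_{V'}S_V$. Moreover,
\begin{equation}\label{duhamel}
S_Vf=f-\frac1{2z}\int_1^2E(-z,r)\,[VA]\,dr .
\end{equation}
Indeed, since $E$ commutes with $H$, the Wronskian
\[
2zE(-z)A+E(-z)\partial_rA-\big(\partial_rE(-z)\big)A
\]
has $r$-derivative $E(-z)[VA]$. For $A=Ef$ it is therefore constant, and the constant term in $1/r$ of \eqref{hankel} shows that its value is $2zf$.

Let $X_j$ be the space of smooth real functions $v$ on $\T$ with mean zero and $v(\theta+\pi)=(-1)^jv(\theta)$. Let $B_jf\in X_j$ be the function $f_j(\theta)+(-1)^jf_j(\theta+\pi)$ minus its mean. We call $f$ \emph{balanced} if $B_jf=0$ for all $j$. Equivalently,
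\begin{equation}\label{balanced}
f(z,\theta+\pi)+f(-z,\theta)=c(z)
\end{equation}
for a series $c$ independent of $\theta$. This is the version of \eqref{mirror} to all orders.

\begin{prop}\label{key}
Let $f$ be a series with $f_0=F$. There are a smooth real potential $V$ supported in $[1,2]\times\T$ and an odd series $\omega(z)$, independent of $\theta$, such that $e^{\omega}S_Vf$ is balanced.
\end{prop}

We correct one order at a time, in disjoint layers. We have no control on the size of the successive errors, and yet the sum of the corrections has to be smooth. So each error is first made small by a weak, rapidly oscillating potential, and is then removed exactly.

\subsection{Exact removal of small errors}

\begin{lemma}\label{small}
Let $m\ge1$ and let $I\subset(1,2)$ be an open interval. Let $f^\epsilon$ and $f$ be series with leading term $F$. Suppose that, for $j\le m$, $B_jf=0$ and $f_j^\epsilon\to f_j$ in $C^\infty(\T)$ as $\epsilon\to0$. Then for small $\epsilon$ there are $V^\epsilon\in C_c^\infty(I\times\T)$, tending to zero in $C^m$, such that $B_jS_{V^\epsilon}f^\epsilon=0$ for $j\le m$.
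\end{lemma}

\begin{proof}
Choose $\mu_1,\dots,\mu_m\in C_c^\infty(I)$ with $\int r^{l-1}\mu_i\,dr=\delta_{il}$ for $1\le i,l\le m$. We look for
\[
V=\sum_{i=1}^m\mu_i(r)v_i(\theta),\qquad v_i\in X_i^s,
\]
where $s=2m+1$ and $X_i^s$ is the closure of $X_i$ in $H^s(\T)$. By \eqref{transport}, $A_i-(Ef)_i$ is, for $i\ge1$, a differential polynomial in $v$ of order at most $2i-2$ without constant term. So by \eqref{duhamel}, $(S_Vf)_j-f_j$ is the sum of the linear term
\begin{equation}\label{born}
-\frac12\sum_{l+l'+i=j-1}(-1)^l\int E_l\,[V\,E_{l'}f_i]\,dr,
\end{equation}
of order at most $2j-2$ in $v$, and of nonlinear terms of order at most $2j-4$. There are no nonlinear terms for $j=1$. Hence
\[
(v,f_1,\dots,f_m)\longmapsto(B_jS_Vf)_{1\le j\le m}
\]
is a continuous polynomial map from $\prod_iX_i^s\times(H^s)^m$ to $\prod_jX_j^{s-2j+2}$.

By \eqref{Ej} and the choice of the $\mu_i$, only $v_1,\dots,v_j$ occur in \eqref{born}. The part containing $v_j$ is
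\[
-2^{-j}\sum_{l+l'=j-1}\frac{(-1)^{l'}}{l!\,l'!}\,\partial_\theta^{2l}\big[v_j\,\partial_\theta^{2l'}F\big].
\]
Because of the parity of $v_j$, applying $B_j$ replaces $F$ by $F+F(\cdot+\pi)=1$. What remains is
\begin{equation}\label{diag}
-\frac{2^{-j}}{(j-1)!}\,\partial_\theta^{2j-2}v_j ,
\end{equation}
which defines an isomorphism from $X_j^s$ to $X_j^{s-2j+2}$. The differential in $v$ at $v=0$ is thus triangular and invertible. The implicit function theorem gives solutions $v^\epsilon$ tending to zero in $H^s$.

These solutions are smooth. The first equation shows directly that $v_1$ is smooth. The $j$-th expresses $\partial_\theta^{2j-2}v_j$, with smooth coefficients, through derivatives of order at most $2j-2$ of $v_1,\dots,v_{j-1}$ and of order at most $2j-4$ of all the $v_i$. So if all the $v_i$ are in $H^\sigma$, $\sigma\ge s$, then $v_2,\dots,v_m$ are successively in $H^{\sigma+1}$.
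\end{proof}

\subsection{Approximate removal of large errors}

\begin{lemma}\label{large}
Let $f$ be a series with $f_0=F$, let $q\ge0$ be an integer, and let $b\in C_c^\infty((1,2)\times\T)$ be real. Put $V=\epsilon^q\,b\cos(r/\epsilon)$. As $\epsilon\to0$, the coefficients of order at most $2q+4$ of $S_Vf$ converge in $C^\infty(\T)$ to those of
\begin{equation}\label{effective}
f+\kappa\,z^{-2q-3}\int_1^2E(-z,r)\big[b^2E(z,r)f\big]\,dr,\qquad \kappa=\big(-\tfrac14\big)^{q+2}.
\end{equation}
\end{lemma}

\begin{proof}
For a family $h$ of functions on $[1,2]\times\T$, write $h\in\mathcal O^l$ if $\partial_r^i\partial_\theta^{i'}h=O(\epsilon^{l-i})$ for all $i,i'$. Write $h\in\mathcal W^l$ if, for every $M$,
\[
h\in\operatorname{Re}\big(\epsilon^lc\,e^{ir/\epsilon}\big)+\mathcal O^M
\]
for some polynomial $c$ in $\epsilon$ with coefficients in $C_c^\infty((1,2)\times\T)$. The operator $\int_2^r$ preserves $\mathcal O^l$. By integration by parts it maps $\mathcal W^l$ to $\mathcal W^{l+1}$, and $\int_1^2h\,dr=O(\epsilon^\infty)$ for $h\in\mathcal W^l$. Put
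\[
D=-\tfrac12\partial_r,\qquad w=\tfrac12\int_2^rV\in\mathcal W^{q+1},\qquad\text{so that}\quad Dw=-\tfrac14V .
\]

Split $A=A^0+A^1+A^2$, where $A^0=Ef$, the series $A^1$ and $A^2$ vanish near $r=2$, and
\[
(2z\partial_r+\partial_r^2+\partial_\theta^2)A^1=VA^0,\qquad (2z\partial_r+\partial_r^2+\partial_\theta^2)A^2=V(A^1+A^2).
\]
The first equation gives $A^1_{j+1}=DA_j^1+\frac12\int_2^r(VA_j^0-\partial_\theta^2A_j^1)$. So $A^1_0=0$, $A_1^1=wF$ and, by induction,
\begin{equation}\label{A1}
A_j^1\in F\,D^{j-1}w+A_1^0\,D^{j-2}w+\mathcal W^{q+4-j},\qquad j\ge2 .
\end{equation}
In particular $VA_j^1\in\mathcal O^{2q+2-j}$. The second equation then gives, again by induction,
\[
\partial_rA_j^2\in\mathcal O^{2q+3-j},\qquad A_j^2\in\mathcal O^{2q+3-j}.
\]

We insert this in \eqref{duhamel}, where only the $A_j$ with $j\le2q+3$ matter. The terms $VA_j^0$ belong to $\mathcal W^q$ and contribute $O(\epsilon^\infty)$. Writing $V=2\partial_rw$ and integrating by parts, we see that $VA_j^2$ contributes $O(\epsilon^{3q+4-j})=O(\epsilon)$. The terms $VA_j^1$ with $j\le2q+1$ are $O(\epsilon)$ as well. For the last two, \eqref{A1} gives
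\[
VA^1_{2q+2}\in F\,VD^{2q+1}w+\mathcal O^1,\qquad
VA^1_{2q+3}\in F\,VD^{2q+2}w+A_1^0\,VD^{2q+1}w+\mathcal O^1 .
\]
The term $F\,VD^{2q+2}w$ only meets $E_0=I$ in \eqref{duhamel}. Its integral in $r$ is zero, since $D^{2q+1}$ is antisymmetric and $VD^{2q+2}w=-\frac14VD^{2q+1}V$. Finally,
\[
VD^{2q+1}w=-\tfrac14VD^{2q}V\in\big(-\tfrac14\big)^{q+1}b^2\cos^2(r/\epsilon)+\mathcal O^1 .
\]
In the limit, $VA$ is therefore replaced in \eqref{duhamel} by $\frac12(-\frac14)^{q+1}z^{-2q-2}b^2A^0$. This is \eqref{effective}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix a sequence of disjoint open intervals in $(1,2)$, each to the left of the previous one. At step $m$ we have a series, still called $f$, with $f_0=F$ and $B_jf=0$ for $j<m$. We construct a potential $V_m$, supported in the $m$-th layer, and an odd monomial $\omega_m$, such that the new series $e^{\omega_m}S_{V_m}f$ satisfies $B_j=0$ for $j\le m$. Write $e_m=B_mf\in X_m$.

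\emph{The cases $m=1,2$.} Take $\omega_m=0$ and $V_m=\mu_m(r)v(\theta)$, with $\mu_m$ as in Lemma \ref{small} and $v\in X_m$. The coefficients of order less than $m$ do not change. The only nonlinear term occurs for $m=2$ and is a multiple of $F\int V_2w\,dr$, with $w$ as in Lemma \ref{large}. It vanishes because $V_2=2\partial_rw$ and $\int\mu_2=0$. So $B_m$ changes exactly by \eqref{diag}, and we choose $v$ to cancel $e_m$.

\emph{The case $m=2q+3$.} Apply Lemma \ref{large} in the outer half of the layer, with
\[
b=b_1(r)\sqrt{C-e_m(\theta)/\kappa},\qquad \int b_1^2\,dr=1,
\]
where $C$ is large, and take $\omega_m=-\kappa Cz^{-m}$. In the limit $\epsilon\to0$, the coefficients of order less than $m$ are unchanged and $f_m$ becomes $f_m-e_mF$. By \eqref{mirror}, the limit satisfies $B_m=0$.

\emph{The case $m=2q+4$.} Let $b_1,b_2$ have disjoint supports in the outer half of the layer, with $\int b_i^2\,dr=1$ and $\sigma=\int r(b_1^2-b_2^2)\,dr\ne0$. For $v\in X_m$ and large $C$ take
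\[
b=b_1(r)\sqrt{C+v(\theta)}+b_2(r)\sqrt{C-v(\theta)},\qquad \omega_m=-2\kappa Cz^{-m+1}.
\]
Then $\int b^2dr=2C$, and $\int rb^2dr$ equals $\sigma v$ plus a constant. By \eqref{Ej}, the integral in \eqref{effective} is
\[
2Cf+\frac{\sigma}{2z}\big((vF)''-vF''\big)+O(z^{-2}).
\]
The factor $e^{\omega_m}$ removes the contribution of $2Cf$ up to order $m$. In the limit, the coefficients of order less than $m$ are unchanged and, by \eqref{mirror}, $B_m=e_m+\frac12\kappa\sigma v''$. We choose $v$ to make this zero.

In the last two cases we finish the step by applying Lemma \ref{small} in the inner half of the layer. For $q\ge1$ both potentials tend to zero in $C^{q-1}$, so we can fix $\epsilon$ with $\|V_m\|_{C^{q-1}}\le2^{-m}$. Then $V=\sum V_m$ converges in $C^\infty$, and each power of $z$ occurs at most twice in $\omega=\sum\omega_m$. By the continuity of $S_V$, the series $e^\omega S_Vf$ obtained from the original $f$ is balanced.
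\end{proof}

\section{Construction of the quasimodes}

We now prove Proposition \ref{quasi}.

\medskip
\emph{Step 1: transport along the ribbons.} In each ribbon let $W=G^{-1/2}e^{zr}\widetilde A$ be the formal solution of $(\Delta_g-z^2)W=0$ with $\widetilde A=EF$ for $r<3$. The transport equations have real coefficients and preserve supports in $\theta$, and $\widetilde A_0=F(\theta)$. At the other end of the ribbon we therefore have
\[
W=e^{2\pi z}\,G_0(r')^{-1/2}e^{-zr'}E(-z,r')\,\widetilde f(-z,\theta')
\]
for a series $\widetilde f$ supported in the paired arc. By \eqref{flux}, $\widetilde f_0=F$ on that arc.

Define $f$ to be $F$ on $J_1\cup J_5\cup J_2$, $\widetilde f$ on $J_3\cup J_0\cup J_4$, and zero elsewhere. Take $V$ and $\omega$ from Proposition \ref{key}, and let $A$ be the solution of \eqref{transport} that equals $Ef$ for $r\ge2$. The series $f^*=e^\omega S_Vf$ satisfies \eqref{balanced} with $c=1+O(z^{-2})$. Both $A$ and $f^*$ vanish for $\theta\notin J$.

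Put $z=ik$ with $k\to+\infty$. By Borel's lemma, we replace each series by a function, continuous in $k$, that has it as its asymptotic expansion in $C^\infty$. Since $\omega$ is odd, we can take $\omega(ik)=i\beta(k)$ with $\beta$ real and $\beta=O(1/k)$. Define
\begin{align}
U&=G_0^{-1/2}\im\big(e^{i(kr-\pi/4+\beta)}A\big)&&\text{in }\mathbb D,\ \tfrac14<r<3,\label{U1}\\
U&=\im\big(e^{i(-\pi/4+\beta)}W\big)&&\text{in the ribbons},\ 2<r<2\pi-2 .\label{U2}
\end{align}
These agree up to $O(k^{-\infty})$ at the first end of each ribbon. Since $\im\zeta=\im(-\bar\zeta)$, they also agree at the second end provided that $-e^{i(\pi/4-\beta-2\pi k)}=e^{i(-\pi/4+\beta)}$, that is,
\[
2\pi k+2\beta(k)\in\tfrac{3\pi}2+2\pi\mathbb Z .
\]
For large $n$ this has a solution $k_n=n+\frac34+O(1/n)$. From now on $k=k_n$.

\medskip
\emph{Step 2: the point source.} In the flat disc $r<\frac12$ define
\begin{equation}\label{U0}
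U=\frac1{2i}\sqrt{\frac k{2\pi}}\left(\int_\T e^{ikr\cos(\theta-\vartheta)}f^*(ik,\vartheta)\,d\vartheta-\pi c(ik)H_0^{(2)}(kr)\right),
\end{equation}
where $H_0^{(2)}$ is the Hankel function of the second kind. Then $(\Delta_g+k^2)U=\sqrt{2\pi k}\,c(ik)\,\delta_{x_0}$ exactly. The method of stationary phase, with its coefficients identified on Fourier modes by Hankel's expansion, gives
\[
U=\frac{r^{-1/2}}{2i}\Big(e^{i(kr-\pi/4)}E(ik)f^*(ik,\theta)+e^{-i(kr-\pi/4)}E(-ik)\big[f^*(ik,\theta+\pi)-c(ik)\big]\Big)
\]
up to $O(k^{-\infty})$, in $C^\infty$ on compact subsets of $0<r<\frac12$. By \eqref{balanced}, the square bracket is $-f^*(-ik,\theta)$. So the right side is
\[
r^{-1/2}\im\big(e^{i(kr-\pi/4)}E(ik)f^*(ik)\big).
\]
Hence \eqref{U0} agrees with \eqref{U1} up to $O(k^{-\infty})$, and it is $O(k^{-\infty})$ away from $K$.

Let $\Omega$ be given by Proposition \ref{escape}. We glue \eqref{U1}, \eqref{U2} and \eqref{U0} by a fixed partition of unity, and multiply by a fixed function in $C_c^\infty(\Omega)$ that equals one near $K$. The resulting functions $U_n$ satisfy
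\begin{equation}\label{Un}
(\Delta_g-V+k_n^2)U_n=\sqrt{2\pi k_n}\,c(ik_n)\,\delta_{x_0}+O(n^{-\infty}),
\end{equation}
with the remainder estimated in $C^\infty$.

\medskip
\emph{Step 3: the coefficients.} By Koebe's uniformization theorem \cite[Chapter III]{AhS}, a Riemann surface homeomorphic to a plane domain is conformally equivalent to one. So we may assume that $\Sigma\subset\R^2$ and $g=m(x)\,dx^2$.

Let $c_1=\max|V|$. On a smooth domain slightly larger than $\Omega$, solve $\Delta_gh=(V+c_1)h$ with boundary value $1$. Then $h>0$ by the maximum principle. Near $\Ob$ set
\[
a=h^2,\qquad\rho=mh^2,
\]
and extend these functions so that \eqref{coef} holds. Since $\rho/a=m$ near $\Ob$, Proposition \ref{escape} gives \eqref{gcc}. With $\lambda_n=(k_n^2+c_1)^{1/2}$ we have
\[
\dv\big(a\nabla(U_n/h)\big)+\lambda_n^2\rho\,U_n/h=mh\,(\Delta_g-V+k_n^2)U_n .
\]
We use \eqref{Un}, divide by the coefficient of the Dirac mass, which has size $\sqrt n$, and take real parts. This gives \eqref{qm} for all large $n$. \qed

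\section{Media in which every profile is attainable}

In this section, solutions are defined on $\mathcal U\times\R$ for some neighbourhood $\mathcal U$ of $\Ob$. We use two known results.

\begin{itemize}
\item[(A)] Assume \eqref{gcc}. If $f$ is a distribution on $\mathcal U\times\R$ supported in $t_1\le t\le t_2$, then, after shrinking $\mathcal U$, the equation $Pv=f$ has a solution that vanishes for $t<t_1$ and for large $t$. It can be taken smooth if $f$ is smooth.
\item[(B)] Finitely many distributions $D_i\in\mathcal E'(\R)$ generate the unit ideal of the convolution algebra $\mathcal E'(\R)$ if
\begin{equation}\label{corona}
\sum_i|\widehat D_i(\lambda)|\ge C^{-1}(1+|\lambda|)^{-C}e^{-C|\im\lambda|},\qquad\lambda\in\mathbb C .
\end{equation}
\end{itemize}

Statement (B) is H\"ormander's theorem \cite{H67}. Statement (A) is exact controllability. One places a neighbourhood of $\Ob$ in a torus, solves forward in time, and then brings the solution to rest by a control supported away from $\Ob$ \cite{RT,BLR}. Smooth states have smooth controls \cite{EZ}. A distribution solution on the torus is, up to a smooth solution, a high time derivative of a finite energy one, so it can be brought to rest too.

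\begin{proof}[Proof of Theorem \ref{positive}]
Let $\mathcal Y$ be the space of distribution solutions that vanish for large $|t|$. It is stable under convolution in time with $\mathcal E'(\R)$. It suffices to find $y^1,\dots,y^N\in\mathcal Y$ with $y^j(x_l,\cdot)=\delta_{jl}\,\delta_0$, since then $y=\sum y^j*p_j$ is smooth and has the required properties.

To any $y^1,\dots,y^N\in\mathcal Y$ associate the determinant $\widehat D(\lambda)=\det\big(\widehat{y^j}(x_l,\lambda)\big)$. By Cramer's rule and (B), we only need finitely many such determinants satisfying \eqref{corona}.

\medskip
\emph{Step 1: far from the real axis.} Distances are taken in the metric $(\rho/a)\,dx^2$ of $\R^d$. Choose $\xi_1,\dots,\xi_N\notin\Ob$, outside the cut loci of the $x_l$, and put $d_{jl}=\operatorname{dist}(\xi_j,x_l)$. We can arrange that the sums $\sum_jd_{j\sigma(j)}$ are distinct for distinct permutations $\sigma$. Indeed, outside the cut loci, the gradient of $\operatorname{dist}(\cdot,x_l)-\operatorname{dist}(\cdot,x_{l'})$, $l\ne l'$, can vanish only along one geodesic, and $d\ge2$.

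Let $\chi_+^s$ be the Riesz distributions on $\R$, so that $\chi_+^{-1}=\delta_0$ and $\chi_+^s*\chi_+^{s'}=\chi_+^{s+s'+1}$. Let $w^j$ be the forward solution in $\R^d$ of $Pw^j=\chi_+^{(d-5)/2}(t)\,\delta_{\xi_j}$. By Hadamard's parametrix \cite[Section 17.4]{H}, the leading singularity of the fundamental solution at $x_l$ is a non-zero multiple of $\chi_+^{(1-d)/2}(t-d_{jl})$. So $w^j(x_l,t)$ vanishes for $t<d_{jl}$, and near $t=d_{jl}$
\begin{equation}\label{first}
w^j(x_l,t)=c_{jl}\,\delta_0(t-d_{jl})+\text{a bounded function},\qquad c_{jl}\ne0 .
\end{equation}
By (A), we can modify $w^j$ after the time $1+\max d_{jl}$ to get $y^j\in\mathcal Y$. For some $M,\epsilon>0$ and all $\im\lambda\le-1$,
\[
\widehat{y^j}(x_l,\lambda)=e^{-i\lambda d_{jl}}\Big(c_{jl}+O\big(|\im\lambda|^{-1}\big)+O\big(|\lambda|^Me^{-\epsilon|\im\lambda|}\big)\Big).
\]
If $C_0$ is large, a single permutation dominates the determinant in the region $\im\lambda\le-C_0\log(2+|\lambda|)$. This gives \eqref{corona} there. Reversing time gives it in the opposite region.

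\medskip
\emph{Step 2: high frequencies near the real axis.} By the progressing wave expansion, there is a solution $v^j$ in $\R^d\times\R$ with the following two properties. Its singularities are carried by an arbitrarily thin bundle of rays around $t\mapsto(\gamma_j(t),t)$. For small $|t|$,
\begin{equation}\label{prog}
v^j(x_j,t)=\delta_0(t)+\mathbf 1_{t>0}\,b_1(t)+b_2(t),\qquad b_1,b_2\in C^\infty .
\end{equation}
Since the chord is maximal, the ray is outside $\Ob$ at some times just before $t_-$ and just after $t_+$. Cut $v^j$ off in time near these two instants. The error in the equation is smooth near $\Ob\times\R$, and by (A) a smooth correction yields $y^j\in\mathcal Y$.

By \eqref{sep}, $y^j(x_l,\cdot)$ is smooth for $l<j$, and $y^j(x_j,\cdot)$ has the form \eqref{prog} on all of $\R$, with compactly supported $b_1,b_2$. Every term of the determinant other than the diagonal one thus has a factor coming from $C_c^\infty(\R)$. Integration by parts shows that $\widehat D(\lambda)\to1$ as $|\lambda|\to\infty$ with $|\im\lambda|\le C_0\log(2+|\lambda|)$.

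\medskip
\emph{Step 3: bounded frequencies.} By compactness, it remains to find a determinant that does not vanish at a given $\lambda_0\in\mathbb C$. Let $v$ solve $\dv(a\nabla v)+\lambda_0^2\rho v=0$ near $\Ob$. By (A), there is a solution $Y$ that vanishes for large negative $t$ and equals $e^{i\lambda_0t}v$ for large positive $t$. Then $y=(\partial_t-i\lambda_0)Y$ belongs to $\mathcal Y$, and $\widehat y(\cdot,\lambda_0)=v$.

Such functions $v$ take arbitrary values at $x_1,\dots,x_N$. To see this, let $\mathcal G$ be the Dirichlet Green function of a ball $B\supset\Ob$ for which $\lambda_0^2$ is not an eigenvalue, and consider $v=\mathcal G(\cdot,\xi)$ with $\xi\in B\setminus\Ob$. Suppose that $\sum c_l\,\mathcal G(x_l,\xi)=0$ for all these $\xi$. By unique continuation the sum vanishes on the connected set $B\setminus\{x_1,\dots,x_N\}$, so all $c_l$ are zero.
\end{proof}

\begin{remark}\label{alone}
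Tracking alone at one point needs no condition on the chords. By \eqref{first}, a translate of $w^1(x_1,\cdot)$ is a non-zero multiple of $\delta_0+\kappa_1+\kappa_2$, where $\kappa_1$ is bounded and supported in $[0,\infty)$, and $\kappa_2$ is supported in $[\epsilon,\infty)$ for some $\epsilon>0$. A Volterra series for $\kappa_1$, followed by a locally finite Neumann series, gives a convolution inverse $Q$ of $w^1(x_1,\cdot)$ with support bounded below. Then $w^1*Q*p$ starts from rest and has the trace $p$ at $x_1$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{classes}]
(i) Number the points so that $h(x_1)\le\dots\le h(x_N)$. Since $d\ge2$, there is a chord through $x_j$ with $(h\circ\gamma_j)'(0)=0$. Then $h(\gamma_j(t))>h(x_j)$ for $t\ne0$, which gives \eqref{sep}.

(ii) We follow the argument used for geodesic loops in \cite{SoZ}. The analytic set $\{v\ne0:\exp_{x_j}v=x_l\}$ is a countable union of connected submanifolds. By Gauss's lemma, $|v|$ is constant on each of them. If one had dimension $d-1$, then by analyticity $\exp_{x_j}$ would map a whole sphere to $x_l$. No geodesic from $x_j$ would be minimizing beyond the radius of that sphere, which is impossible in a complete non-compact manifold. So almost every ray through $x_j$ meets $\{x_1,\dots,x_N\}$ only at $t=0$.
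\end{proof}

\section{Open problems}

\begin{itemize}
\item Our counterexample is two-dimensional. Proposition \ref{escape} uses the monotonicity of $\theta$ along rays, which has no direct substitute for $d\ge3$. We do not know whether the GCC suffices in those dimensions.
\item The domain we construct is not simply connected, and the coefficients are variable. It would be interesting to decide whether the same phenomenon occurs for constant coefficients, with the refocusing produced by an uncontrolled part of the boundary.
\item Theorem \ref{positive} does not give the minimal value of $\tau$, nor the optimal Sobolev regularity of the profiles.
\end{itemize}

\end{document}
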